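# Four Relative Poses per Pair, but Not Five: Pose Synchronization on Graphs of Bounded Independence Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun and Huang synchronize poses when each object pair carries a list of candidate relative poses. We determine how long these lists can be if a polynomial-time method must always succeed. We assume that every list contains a correct entry, that the other entries are arbitrary, and that the observation graph is connected, with independence number $\alpha$.

With five entries per list the problem is NP-hard, even for noiseless translations on the complete graph. With four entries it can be solved in time $n^{O(\alpha)}$ for $n$ objects, provided that no list contains a coset of a subgroup of order three or four. In $SE(3)$ the algorithm tolerates noise and loses only an absolute constant factor in the largest residual, provided that no list is close to such a coset. Under the Exponential Time Hypothesis the exponent $O(\alpha)$ is optimal, already for three entries. Noiseless lists of any length $k$ can be synchronized in time $(nk)^{O(\alpha)}$ if none contains a product of two three-element sets.

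## 1. Introduction

Pose synchronization computes absolute poses from relative poses measured between pairs of objects. When overlaps are small or parts repeat, the best-scoring match of a pair is often wrong. Sun and Huang [1] therefore keep several matches per pair. They generate candidate poses by diffusion, select among them with a Markov random field, and refine the result. On ScanNet, their accuracy improves substantially when they keep up to four matches per pair instead of one.

In this paper, we ask how far this idea can be taken with a worst-case guarantee. Longer lists are more likely to contain the truth, but their wrong entries can agree with one another, and they do so in repetitive scenes. We isolate this difficulty. Every observed pair lists a correct relative pose, the other entries are adversarial, and the task is to find poses that agree with every list.

The answer depends on the list length $k$ and on the independence number $\alpha$, the largest number of objects no two of which have been matched. A complete graph has $\alpha=1$. If all views within a fixed distance on a viewing sphere are matched, then $\alpha$ stays bounded as views are added. For noiseless data we obtain the following picture.

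| Lists | Complexity |
|---|---|
| $k\le2$ | $4^\alpha\,\mathrm{poly}(n)$, by a simple reduction to 2-SAT |
| $k=3,4$, containing no coset of order 3 or 4 | $n^{O(\alpha)}$, with optimal exponent under the Exponential Time Hypothesis |
| $k=3,4$, such cosets allowed | NP-hard at $\alpha=1$ |
| $k\ge5$ | NP-hard at $\alpha=1$, even for translations |
| any $k$, containing no $3\times3$ product set | $(nk)^{O(\alpha)}$ |

Thus four, the list length used in [1], is exactly where worst-case guarantees end. The lower bounds are explicit constructions. Most of our work goes into showing that they are tight, and that the four-entry algorithm survives noise.

The main tool is an algorithm for binary constraint satisfaction whose exponent is independent of the domain size and linear in $\alpha$. It branches along a 2-SAT refutation at doubly exponentially decreasing scales, and it measures progress by a weighted count of independent sets.

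## 2. Related Works

Earlier work falls into three groups. The first designs synchronization methods. Markov random fields [3], $K$-best synchronization [2] and diffusion [1] accept several relative poses per pair. The analysis in [1] assumes independent uniform outliers. Lerman and Shi [4] allow adversarial corruption, with one measurement per pair and a condition on uncorrupted cycles. In our setting, wrong entries can form many consistent cycles.

The second group proves lower bounds. Saxe [5] showed that embedding a weighted graph in the line is NP-hard. This is synchronization with lists $\{-w,w\}$, so some restriction on the graph is necessary even for $k=2$. Kireeva, Bandeira and Kunisky [6] and Li [7] give low-degree evidence of hardness for multi-frequency synchronization under Gaussian noise. Their thresholds concern the signal-to-noise ratio of random instances.

The third group, which is technically the closest, studies constraint problems in which every pair of variables is constrained. Suppose that the domain is fixed and no pair allows a full $3\times3$ block of values. The branching method of Feder and Hell [8] then reduces the problem to $n^{O(\log n)}$ instances of 2-SAT; see also [11]. Feder, Hell, Král' and Sgall [9] obtained $n^{O(\log n/\log\log n)}$ for a class that includes 3-compatible colouring. Cygan et al. [10] solved that particular problem in polynomial time. Covering all solutions by polynomially many 2-SAT subproblems is impossible in general [12, 13].

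We take from this literature the ideas of branching on a value that shrinks many other domains and of finishing with 2-SAT. Theorem 3 allows arbitrary relations without a $3\times3$ block, domains that grow with the input, and unconstrained pairs. The last feature is needed to handle noise even on a complete graph. The number five comes from the inequality $|AB|\ge|A|+|B|-1$ in torsion-free groups [14]. Proposition 2 is a version of its $3\times3$ case that allows torsion and noise.

## 3. Approach

Section 3.1 states the problem and the upper bounds. Sections 3.2 to 3.4 describe the three steps of the algorithm. The longer proofs are in the appendix.

### 3.1. Problem Statement and Approach Overview

**Problem statement.** Let $\Gamma$ be a group with identity $I$. Let $G$ be a connected graph on $\{1,\dots,n\}$ with independence number $\alpha$. Each ordered adjacent pair has a nonempty list $L_{ij}\subset\Gamma$ of at most $k$ entries, with $L_{ji}=L_{ij}^{-1}$. Poses $x_1,\dots,x_n\in\Gamma$ are *consistent* if $x_jx_i^{-1}\in L_{ij}$ for every edge.

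For $g=(R,t)\in SE(3)$, put $|g|=\|R-I\|_2+\|t\|$. Then $|gh|\le|g|+|h|$ and $|g^{-1}|=|g|$, so $d(x,y)=|xy^{-1}|$ is a right-invariant metric. Conjugating $(Q,s)$ by $g$ gives $(RQR^T,\ Rs+(I-RQR^T)t)$. Hence

$$d(gx,gy)\le(1+\|t\|)\,d(x,y).\tag{1}$$

We choose the unit of length so that all listed translations have norm at most 1. The *residual* of an edge is

$$r_{ij}(x_i,x_j)=\max\{d(x_j,L_{ij}x_i),\ d(x_i,L_{ji}x_j)\},$$

and $\mathrm{res}(x)$ is the largest residual of an edge. By (1),

$$d(x_i,y_i),\,d(x_j,y_j)\le\rho\quad\Longrightarrow\quad r_{ij}(y_i,y_j)\le r_{ij}(x_i,x_j)+3\rho.\tag{2}$$

A common right multiplication preserves consistency and residuals, so we may assume $x_1=I$. Running times count group operations, arithmetic operations and comparisons at unit cost. For rational input in $SE(3)$, all numbers used have polynomial length.

**Definition 1.** A list $L$ *contains a grid* if $BA^{-1}\subseteq L$ for some three-element sets $A,B\subseteq\Gamma$. In $SE(3)$, it *contains a $(\delta,\rho)$-grid* if there are triples $A$ and $B$, each with pairwise distances greater than $\delta$, such that every element of $BA^{-1}$ is within $\rho$ of $L$.

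A grid means that each of two objects has three placements and the list accepts all nine combinations.

**Definition 2.** A list $L\subset SE(3)$ is *$\eta$-symmetric* if some coset of a subgroup of order 3 or 4 has all its elements within $\eta$ of $L$.

**Theorem 1 (exact data).** *In any group, if no list contains a grid, then in time $(nk)^{O(\alpha)}$ one can find consistent poses or decide that none exist. For $k\le4$, the hypothesis holds exactly when no list contains a coset of a subgroup of order 3 or 4.*

**Theorem 2 (noisy data).** *There is an absolute constant $C$ with the following property. Let $\Gamma=SE(3)$, with listed translations of norm at most 1. Suppose we are given $0<\varepsilon\le1/3$ such that some poses have residual at most $\varepsilon$.*

*(a) Suppose that, for some $\delta>0$, distinct entries of each list are more than $\delta$ apart and no list contains a $(\delta,10\varepsilon)$-grid. Then poses with residual at most $10\varepsilon$ can be found in time $(nk)^{O(\alpha)}$.*

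*(b) Suppose that $k\le4$ and no list is $C\varepsilon$-symmetric. Then poses with residual at most $C\varepsilon$ can be found in time $n^{O(\alpha)}$. No separation between entries is needed.*

**Approach overview.** The first step enumerates the poses of a few anchor objects, which leaves at most $k$ candidates for every object. The second step turns these candidates into a constraint problem in which enough pairs have no $3\times3$ block. The third step solves that problem exactly.

### 3.2. Step I: Candidate Poses from Anchors

We use the connected dominating set of Duchet and Meyniel [15]. Start with $J=\{1\}$ and call object 1 an anchor. While some object is at distance exactly two from $J$, add it to $J$, and make it and an intermediate object anchors. The set $J$ stays independent. At the end, the anchors form a connected set of size at most $2\alpha-1$, and every other object has an adjacent anchor.

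For exact data let $\mathcal N=\{I\}$. For noisy data let $\mathcal N$ be an $\varepsilon$-net of $\{h:|h|\le3\varepsilon\}$. A lattice of spacing proportional to $\varepsilon$ in Cayley and translation coordinates gives a net whose size is bounded by an absolute constant.

Set $y_1=I$ and traverse a spanning tree of the anchors. For a child $j$ of $i$, try every $y_j\in\mathcal N L_{ij}y_i$. This produces at most $(k|\mathcal N|)^{2\alpha-2}$ *guesses*. For each guess, an anchor has the candidate set $D_i=\{y_i\}$. Every other object has $D_j=L_{ij}y_i$ for one fixed adjacent anchor $i$.

**Proposition 1.** *If $\mathrm{res}(x)\le\varepsilon$ and $x_1=I$, then for some guess every $D_j$ contains a pose within $3\varepsilon$ of $x_j$. For exact data and consistent $x$ with $x_1=I$, some guess has $x_j\in D_j$ for all $j$.*

*Proof.* Suppose $d(y_i,x_i)\le\varepsilon$ and $j$ is adjacent to $i$. By (1), $x_j=hTy_i$ for some $T\in L_{ij}$ and $|h|\le3\varepsilon$. If $j$ is a child anchor, replacing $h$ by a nearest net point gives $d(y_j,x_j)\le\varepsilon$. So this bound propagates to all anchors, and the bound $3\varepsilon$ holds for the other objects. In the exact case take $h=I$. ∎

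For exact data with $k\le2$, each guess leaves a 2-SAT instance. This gives the first row of the table.

### 3.3. Step II: Reduction to a Selection Problem

**Definition 3.** A *selection problem* has $n$ variables with disjoint sets of values, and a symmetric compatibility relation on the values. A value is compatible with itself and with no other value of its own variable. A *solution* is a pairwise compatible set containing one value of each variable. Two variables have a *box* if three values of one are all compatible with three values of the other. A graph $H$ on the variables is *box-free* if no two adjacent variables have a box.

Our variables are the objects, and their values are the candidates. Candidates of objects that are not adjacent in $G$ are always compatible. For four-entry lists, the next statement controls the boxes.

**Proposition 2.** *Let $|L|\le4$.*

*(a) In any group, $L$ contains a grid if and only if it contains a coset of a subgroup of order 3 or 4.*

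*(b) There are absolute constants $\Lambda,C_1\ge1$ such that, for every $\rho>0$, if $L\subset SE(3)$ has translations of norm at most 1 and contains a $(\Lambda\rho,\rho)$-grid, then $L$ is $C_1\rho$-symmetric.*

The proof is in Appendix A.

**Proposition 3.** *Under the hypotheses of Theorem 1, 2(a) or 2(b), each guess can be converted in polynomial time into a selection problem with at most $k$ values per variable, together with a box-free graph of independence number at most $7\alpha$. Every solution is a valid output for that theorem, and the guess from Proposition 1 has a solution.*

*Proof.* For Theorem 1, call $a\in D_i$ and $b\in D_j$ compatible along an edge if $ba^{-1}\in L_{ij}$. A box would give a grid, so $H=G$ is box-free.

For Theorem 2(a), call them compatible if $r_{ij}(a,b)\le10\varepsilon$. Proposition 1 and (2) give a solution. By right invariance, the candidates of one object are more than $\delta$ apart. So $H=G$ is again box-free.

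For Theorem 2(b), we first merge nearby candidates, at a scale that depends on the object. Put $\ell_s=3\varepsilon(7\Lambda)^s$. There are at most six pairwise distances in $D_j$, so they miss one of the seven intervals $(\ell_s,\ell_{s+1}]$, $0\le s\le6$. Call its index $s(j)$.

Replace $D_j$ by a maximal subset with pairwise distances greater than $\ell_{s(j)}$. These distances then exceed $7\Lambda\ell_{s(j)}$. For the guess from Proposition 1, a retained candidate is within $3\varepsilon+\ell_{s(j)}\le2\ell_{s(j)}$ of $x_j$. Call $a$ and $b$ compatible along an edge if

$$r_{ij}(a,b)\le7\max\{\ell_{s(i)},\ell_{s(j)}\}.$$

By (2), that guess has a solution. With $C=21C_1(7\Lambda)^6$, every solution has residual at most $7\ell_6\le C\varepsilon$.

Let $H$ consist of the edges of $G$ with $s(i)=s(j)$. Its independence number is at most $7\alpha$. A box on such an edge gives a $(\Lambda\rho,\rho)$-grid with $\rho=7\ell_{s(i)}$. By Proposition 2 that list would be $C\varepsilon$-symmetric, which is excluded. ∎

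### 3.4. Step III: Exact Pose Selection

**Theorem 3.** *Given a selection problem with $n$ variables and at most $k$ values per variable, and a box-free graph $H$ of independence number $\alpha$, one can find a solution or decide that none exists in time $(nk)^{O(\alpha)}$. The relations on pairs outside $H$ are arbitrary.*

Theorems 1 and 2 follow from Propositions 1 to 3 by applying Theorem 3 to every guess. We now describe the branching rule behind it.

For a set $D$ of values and a value $a$, let $D[a]$ be the set of values in $D$ that are compatible with $a$. The solutions inside $D[a]$ are exactly the solutions inside $D$ that contain $a$. We say that $a$ *spares* a set $\tau$ of values if it is compatible with every member of $\tau$.

**Definition 4.** A *witness system* for $D$ is a nonempty family of subsets of $D$, called witnesses, with positive integer weights. It must have the property that, for every witness and every variable, at most two values of that variable in $D$ spare the witness. For $D'\subseteq D$, let $\mu(D')$ be the total weight of the witnesses contained in $D'$.

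**Proposition 4.** *Given a witness system for $D$, one can in polynomial time either find a solution inside $D$, or produce sets $D^1,\dots,D^r\subseteq D$ with $0\le r\le4nk$ such that every solution inside $D$ lies inside some $D^i$ and*

$$\sum_{i=1}^r\mu(D^i)^{16}\le\tfrac12\,\mu(D)^{16}.\tag{3}$$

We give the procedure here and prove the bounds in Appendix B. Write $N=\mu(D)$. If some variable has no value in $D$, return the empty list.

**Main and extra values.** For each variable, the numbers $\mu(D[a])$ over its values in $D$ sum to at most $2N$. Call the two values with the largest numbers *main* and the others *extra*. Then

$$\mu(D[e])\le\tfrac23N\quad\text{for every extra value }e.\tag{4}$$

Restricting every variable to its main values gives a 2-SAT instance. If a variable has only one value, both of its literals stand for that value. If this instance is satisfiable, return its solution.

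**Chains.** Otherwise, by the criterion of Aspvall, Plass and Tarjan [16], some variable $v$ has an implication path from each of its two literals to the other. Output $D[e]$ for every extra value $e$ of $v$. Each of the two paths will handle the solutions that use its starting value.

Take one of the paths and make it simple, so that it has length $t\le2n-1$. Let $v_j$ be the variable of its $j$-th literal, $b_j$ the value of that literal, and $a_j$ the value of the opposite literal. Then $a_t=b_0$, and $b_j$ is incompatible with $a_{j+1}$. This has the following consequence.

> (∗) If $p<q$, a solution inside $D$ that contains $b_p$ and $a_q$ contains an extra value of some $v_j$ with $p<j<q$.

Indeed, it would otherwise contain $b_p,b_{p+1},\dots,b_{q-1}$ in turn, and $b_{q-1}$ is incompatible with $a_q$.

**States and cuts.** A *state* is a triple $(p,q,D')$ such that every solution inside $D'$ contains $b_p$ and $a_q$. Its *interior* positions are those with $p<j<q$. We start from $(0,t,D[b_0])$. To *cut* a state at an interior position $j$, output $D'[e]$ for each extra value $e$ of $v_j$, and replace the state by

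$$(p,j,D'[a_j])\qquad\text{and}\qquad(j,q,D'[b_j]).$$

A cut loses no solution. By (∗), a state with no interior position has no solution. So cutting at all positions, in any order, yields outputs that cover all solutions. The order matters only for (3).

**The order of cuts.** Among the witnesses inside $D'$ that are spared by some extra value of $v_j$, let $f_j^+(D')$ be the weight of those not spared by $b_j$. Let $f_j^-(D')$ be the weight of those not spared by $a_j$.

A *forward sweep* with threshold $\theta$ cuts a state at the smallest interior $j$ with $f_j^+(D')>\theta N$. It sets the left state aside and repeats on the right state until no such $j$ exists. A *backward sweep* cuts at the largest interior $j$ with $f_j^-(D')>\theta N$, sets the right state aside, and repeats on the left state.

Round $i=0,1,2,\dots$ uses the threshold

$$\theta_i=4^{-2^i}.$$

It applies a forward sweep to every state, and then a backward sweep to every resulting state. After the first round with $\theta_iN<1$, cut all remaining interior positions in any order.

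Early rounds make few cuts, and the outputs of later rounds have little weight. Appendix B shows that this gives (3). Appendix C chooses the witnesses and proves Theorem 3.

## 4. Lower Bounds

Section 4.1 gives the common setup. Sections 4.2, 4.3 and 4.4 show that the list length, the exponent and the symmetry condition cannot be improved, respectively.

### 4.1. Setup

Identify an integer $m$ with the translation by $(m/2,0,0)$. An *integer instance* has all lists inside $\{-2,\dots,2\}$ and has a root object adjacent to all others. Its translations have norm at most 1. None of its lists is $\tfrac12$-symmetric, because a coset of order 3 or 4 contains two poses whose rotation parts are at least $\sqrt3$ apart.

**Proposition 5.** *If an integer instance has poses in $SE(3)$ with residual below $1/8$, then it has consistent integer poses with the root at $0$.*

*Proof.* Move the root to $I$. Replace each other pose by a nearest entry of its list from the root, which is less than $1/8$ away. By (2), the new residual is below $1/2$. It is a multiple of $1/2$, so it is zero. ∎

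### 4.2. Five Relative Poses per Pair

**Theorem 4.** *Fix $0<\gamma<1$. For integer instances on complete graphs, which have $k\le5$, it is NP-hard to distinguish between the following cases:*

*(i) consistent poses exist;*

*(ii) all poses in $SE(3)$ have at least $n^{2-\gamma}$ edges with residual at least $1/8$.*

*Proof.* We reduce from 3-colouring, which is NP-complete [17]. Given a graph, make one object for each vertex and add a root. Use these lists:

- $\{0,1,2\}$ from the root to each vertex;
- $\{-2,-1,1,2\}$ between adjacent vertices;
- $\{-2,-1,0,1,2\}$ between nonadjacent vertices.

Consistent integer poses with the root at $0$ are exactly the proper 3-colourings.

Let this instance have $m$ objects. Replace each object by $M=m^{\lceil2/\gamma\rceil}$ copies, so that $n=mM$ and $M^2\ge n^{2-\gamma}$. Copies of different objects inherit their list, and copies of the same object get $\{0\}$. A 3-colouring gives (i).

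Suppose some poses have fewer than $M^2$ edges with residual at least $1/8$. Choose one copy of each object uniformly and independently. Each such edge is chosen with probability at most $M^{-2}$, so some choice avoids all of them. Proposition 5 then gives a 3-colouring. ∎

In case (i), a solution lies in the known candidate sets $\{0,1,2\}$. So the hardness remains even if the candidate generation of [1] is replaced by one that returns three poses per object, including a correct one.

The grid condition of Theorem 1 is also sharp. These lists contain no product $BA^{-1}$ of a three-element set and a four-element set. After a common right multiplication such sets would consist of integers, and then $|B-A|\ge6$.

### 4.3. The Exponent at Three Relative Poses per Pair

We use the following result [18]. Let a graph have $t$ colour classes of $m$ vertices each. Under the Exponential Time Hypothesis, no algorithm decides in time $f(t)m^{o(t)}$, for any computable $f$, whether it has a clique with one vertex of each colour.

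**Theorem 5.** *Under the Exponential Time Hypothesis, no algorithm with running time $f(\alpha)n^{o(\alpha)}$, for computable $f$, distinguishes integer instances with $k\le3$ that have consistent poses from those in which all poses have residual at least $1/8$.*

*Proof.* Write the vertices of the coloured graph as $(c,i)$, with $1\le c\le t$ and $1\le i\le m$. Besides the root, create a *track* $X_{c,0},\dots,X_{c,m+1}$ for each colour, and two *flags* $P_{c,i},Q_{c,i}$ for each vertex.

The lists from the root impose $X_{c,0}=0$ and $X_{c,m+1}=2$. They put the other track objects in $\{0,1,2\}$ and the flags in $\{0,1\}$. The remaining edges are as follows.

| Difference | List |
|---|---|
| $X_{c,i+1}-X_{c,i}$ | $\{0,1\}$ |
| $X_{c,j}-X_{c,i}$, for $j>i+1$ | $\{0,1,2\}$ |
| $P_{c,i}-X_{c,i}$ | $\{-2,-1,1\}$ |
| $Q_{c,i}-X_{c,i}$ | $\{-2,0,1\}$ |
| $Q_{c',i'}-P_{c,i}$, for nonadjacent vertices with $c\ne c'$ | $\{-1,0\}$ |
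| any other pair of flags | $\{-1,0,1\}$ |

Each track is a clique of $G$, and so is the set of all flags together with the root. Hence $\alpha\le t+1$ and $n=O(tm)$.

In a consistent integer assignment, each track climbs from 0 to 2 in steps of at most 1. So $X_{c,i_c}=1$ for some $i_c$, which forces $P_{c,i_c}=0$ and $Q_{c,i_c}=1$. By the fifth row, the vertices $(c,i_c)$ form a clique.

Conversely, given such a clique, set $X_{c,i}$ to 0, 1 or 2 according as $i<i_c$, $i=i_c$ or $i>i_c$. Set $(P_{c,i},Q_{c,i})=(0,1)$ if $i=i_c$, and $(1,0)$ otherwise. Every row is satisfied. Proposition 5 supplies the gap. ∎

### 4.4. Symmetric Lists and the Threshold in Every Group

Let $\kappa(\Gamma)=3$ if $\Gamma$ has a subgroup of order 3. Let $\kappa(\Gamma)=4$ if it has one of order 4 but none of order 3. Otherwise let $\kappa(\Gamma)=5$.

**Theorem 6.** *Let $|\Gamma|\ge3$, and place no condition on the lists except their length. If $k<\kappa(\Gamma)$, consistency can be decided in time $n^{O(\alpha)}$. If $k\ge\kappa(\Gamma)$, it is NP-hard on complete graphs.*

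*Proof.* The first claim follows from Theorem 1. For the second, we choose a triple $A$ with $|AA^{-1}|\le\kappa(\Gamma)$. If $\kappa(\Gamma)\le4$, take $A$ inside a subgroup of that order. Otherwise some $g$ has $g^2\ne I$, since a group of exponent two with at least three elements has a subgroup of order 4. Take $A=\{I,g,g^2\}$.

Now use the colouring reduction of Theorem 4, with its three lists replaced by $A$, $AA^{-1}\setminus\{I\}$ and $AA^{-1}$. ∎

Since $\kappa(SE(3))=3$, symmetric lists must be excluded for rigid poses. For translations the threshold is five with no exclusions.

## 5. Limitations

The algorithm locates a complexity boundary and is not practical. Its exponent has a large constant, the constant $C$ is large, and sparse graphs have large $\alpha$.

We also require every observed pair to list a correct entry, whereas [1] allows pairs with none. Finally, we find poses that agree with the lists. When several very different assignments do so, consistency alone does not identify the true one, and we do not optimize matching scores among them. The lower bounds concern the worst case and do not conflict with good performance on typical scenes.

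## 6. Conclusion

On connected graphs of bounded independence number, with a correct entry in every list, four relative poses per pair can be synchronized in polynomial time unless a list encodes a symmetry of order three or four. Five cannot, unless P = NP. Under the Exponential Time Hypothesis, the exponent must grow linearly with the independence number, and our algorithm attains this rate. Longer lists remain tractable as long as they contain no grid.

## Appendix A. Proof of Proposition 2

A coset $TK$ of a subgroup $K$ of order 3 or 4 contains the grid $(TA)A^{-1}$ for any triple $A\subseteq K$. We prove the other direction of (a) together with (b).

In (a), the symbol $\approx$ means equality. In (b), it means distance $O(\rho)$, with an absolute constant that does not depend on $\Lambda$. Only finitely many such constants occur, and we choose $\Lambda\ge8$ larger than all of them.

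**The array.** Write $A=\{a_1,a_2,a_3\}$ and $B=\{b_1,b_2,b_3\}$. Label cell $(s,r)$ of a $3\times3$ array by an entry $T_{sr}\in L$ that equals $b_sa_r^{-1}$ in (a), or is within $\rho$ of it in (b).

No label repeats in a row or column. In (b), a repetition would put two elements of $A$ or of $B$ within $4\rho$, by (1). Since nine cells carry at most four labels, some label $T$ occurs three times. Reorder $B$ so that $T$ fills the diagonal. The six other cells carry at most three labels.

Put $g_{sr}=a_sa_r^{-1}$. Then

$$g_{sr}\approx T^{-1}T_{sr}.\tag{5}$$

In (b), the error in (5) is at most $4\rho$. For $s\ne r$ we therefore have $\Lambda\rho<|g_{sr}|\le4+4\rho$. Thus $\rho<4/(\Lambda-4)\le1$ and $|g_{sr}|\le8$. By (1), products and inverses of boundedly many of these elements respect $\approx$. In both (a) and (b), $g_{sr}\not\approx I$ for $s\ne r$.

**Three cases.** Put $u=g_{12}$, $v=g_{23}$ and $w=g_{31}$, so that $uvw=I$. Call these three cells *forward*. Their transposes hold $u^{-1},v^{-1},w^{-1}$. A forward cell shares a row or column with each transposed cell except its own transpose.

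Link two forward cells if they have the same label or their transposes do. By (5), linked cells hold approximately equal elements. Consider the connected components of these links.

1. *One component.* Then $u\approx v\approx w$, so $u^3\approx I$. Put $F=\{I,u,u^{-1}\}$.

2. *Two components.* By cyclic symmetry, assume that $u$ and $v$ are linked. Then $w\approx u^{-2}$, so $u\not\approx u^{-1}$. Two of the four cells of $u,u^{-1},w,w^{-1}$ must share a label. The only remaining possibility is the pair $w,w^{-1}$. Hence $u^4\approx I$ and $u^2\approx w\not\approx I$. Put $F=\{I,u,w,u^{-1}\}$.

3. *Three components.* The forward cells use all three labels, so each shares its label with its own transpose. Hence $u^2\approx v^2\approx w^2\approx I$. With $uvw=I$, these are the relations of the Klein four-group. Put $F=\{I,u,v,w\}$.

In (a), $F$ is a subgroup of order 3 or 4, and $TF\subseteq L$ by (5). This proves (a).

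**Rounding to a subgroup.** In (b), left multiplication by any $g\in F$ permutes $F$ up to $\approx$. So $g$ moves the centroid $c$ of the points $h(0)$, $h\in F$, by $O(\rho)$. As $c$ is bounded, $g$ is within $O(\rho)$ of the rotation about $c$ with the same rotation part $R_g$. In particular, $R_g\not\approx I$ for each $g\in F\setminus\{I\}$.

In case 1, $R_u^3\approx I$ and $R_u\not\approx I$, so the angle of $R_u$ is $2\pi/3+O(\rho)$. In case 2, $R_u^4\approx I$ and $R_u^2\not\approx I$, so the angle is $\pi/2+O(\rho)$. In both cases, round the angle and keep the axis.

In case 3, $R_u$, $R_v$ and $R_uR_v$ are within $O(\rho)$ of half-turns. Two half-turns whose axes meet at angle $\phi$ compose to a rotation by $2\phi$. So the axes of $R_u$ and $R_v$ are perpendicular up to $O(\rho)$. Round them to half-turns about perpendicular axes.

In each case the rounded rotations about $c$ generate a subgroup $K$ of order 3 or 4, with every element within $O(\rho)$ of $F$. By (1) and (5), every element of $TK$ is within $O(\rho)$ of $L$. ∎

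## Appendix B. Proof of Proposition 4

Section 3.4 showed that the outputs cover all solutions. Each interior position of each of the two chains is cut once. Counting the initial branching on $v$ as a cut, there are at most $2(2n-2)+1<4n$ cuts. So there are at most $4nk$ outputs. The running time is polynomial in the size of the problem and of the witness system. It remains to prove (3).

**Number of cuts.** In a forward sweep, passing from $D'$ to $D'[b_j]$ removes witnesses of weight at least $f_j^+(D')>\theta N$. So the sweep makes fewer than $1/\theta$ cuts. As $1/\theta$ is an integer, it leaves at most $1/\theta$ states. The same holds for a backward sweep. After round $i$, one chain therefore has at most

$$\prod_{l=0}^i\theta_l^{-2}=\frac{\theta_i^{-4}}{16}$$

states, and the number of cuts so far is one less than the number of states. Thus each chain has at most 15 cuts in round 0. It has at most $\theta_{i+1}^{-4}/16=\theta_i^{-8}/16$ cuts in round $i+1$.

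**Weight of the outputs.** The quantities $f_j^\pm(D')$ can only decrease when $D'$ shrinks. So by the definition of the sweeps, every state present after round $i$, or at any later time, satisfies

$$f_j^+(D'),\ f_j^-(D')\le\theta_iN\quad\text{at all its interior positions }j.$$

A witness spared by an extra value of $v_j$ cannot also be spared by both $a_j$ and $b_j$. If it lies inside $D'$, it is therefore counted in $f_j^+(D')$ or $f_j^-(D')$. It is also spared by at most two extra values. Hence the outputs of any cut made after round $i$ satisfy

$$\max_e\mu(D'[e])\le2\theta_iN,\qquad\sum_e\mu(D'[e])\le4\theta_iN.\tag{6}$$

After the last round, the integers $f_j^\pm(D')$ are below 1. So all remaining outputs have weight zero.

**Summation.** The initial cut and round 0 account for at most 31 cuts. The outputs of each have total weight at most $2N$. By (4), each such cut contributes at most $2(2/3)^{15}$ to $\sum(\mu(D^i)/N)^{16}$. By (6), a cut in round $i+1$ contributes at most $(2\theta_i)^{15}\cdot4\theta_i=2^{17}\theta_i^{16}$. The total is at most

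$$62\left(\tfrac23\right)^{15}+2\sum_{i\ge0}\frac{\theta_i^{-8}}{16}\,2^{17}\theta_i^{16}
=62\left(\tfrac23\right)^{15}+2^{14}\sum_{i\ge0}\theta_i^{8}<0.15+0.26<\tfrac12.\qquad∎$$

## Appendix C. Proof of Theorem 3

Call a set $\tau$ of values *scattered* if it contains exactly zero or three values of each variable, and the variables that it uses are independent in $H$. Put $\lambda=256n^2k$. Give a scattered set that uses $s$ variables the weight $\lambda^s$. Let $Z(D)$ be the total weight of the scattered subsets of $D$, including the empty set. Then

$$1\le Z(D)\le(1+\lambda nk^3)^\alpha=(nk)^{O(\alpha)},\tag{7}$$

and these subsets can be listed in time $(nk)^{O(\alpha)}$.

**The witnesses.** Take as witnesses the inclusion-maximal scattered subsets of $D$. To check Definition 4, fix a witness $\tau$ and a variable $v$. There is nothing to prove if $v$ has at most two values in $D$. Otherwise, by maximality, $\tau$ uses $v$ or a neighbour of $v$ in $H$. In the first case no value of $v$ spares $\tau$. In the second case three sparing values would form a box. So this is a witness system.

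**Almost all weight is on witnesses.** Extend each non-maximal scattered subset of $D$ by one variable. This multiplies its weight by $\lambda$, and each scattered set arises from at most $n$ others in this way. Hence

$$\xi:=1-\frac{\mu(D)}{Z(D)}\le\frac n\lambda.$$

**The recursion.** Start with the set of all values and apply Proposition 4. If it finds a solution, stop. Otherwise recurse on $D^1,\dots,D^r$, recomputing the witnesses for each. If no branch finds a solution, the covering property shows that none exists.

A scattered subset of $D^i$ is either a witness for $D$ or a non-maximal scattered subset of $D$. Therefore

$$\frac{Z(D^i)}{Z(D)}\le z_i+\xi\le1,\qquad\text{where }z_i=\frac{\mu(D^i)}{Z(D)}.$$

The function $z^{16}$ is 16-Lipschitz on $[0,1]$. With (3) and $r\le4nk$, this gives

$$\sum_{i=1}^r\left(\frac{Z(D^i)}{Z(D)}\right)^{16}\le\sum_{i=1}^rz_i^{16}+16r\xi\le\frac12+\frac{64n^2k}{\lambda}=\frac34.$$

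In particular, the positive integer $Z$ strictly decreases along every branch. By induction on $Z(D)$, the recursion tree rooted at $D$ has at most $4Z(D)^{16}$ nodes, because

$$1+\sum_i4Z(D^i)^{16}\le1+3Z(D)^{16}\le4Z(D)^{16}.$$

By (7), there are $(nk)^{O(\alpha)}$ nodes, and each takes time $(nk)^{O(\alpha)}$. ∎
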